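\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\Large Coupling Electricity Markets Without Changing Their Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coupling of electricity markets re-dispatches the offers made in several separate markets in order to use the lines between them. In this paper we ask whether this can be done without giving any generator a reason to change its offer. For uniform-price markets with separately owned generators, we show that it can. Each generator is paid the coupled price less an explicit fee that requires no knowledge of true costs. On any meshed network of such markets, the coupled market then has exactly the same supply function equilibria as the separate ones, its dispatch is optimal for the reported costs, and it never runs a deficit. Under a regularity condition, this settlement is unique up to lump sums. We then characterize the internal markets, with arbitrary rules, whose best responses some settlement can preserve. With one product, each marginal offer must be monotone in the marginal cost of the same unit. With two or more, the offer must be a fixed affine function of the cost. Finally, we show that ownership of plants on both sides of a border makes exact preservation impossible unless price impacts are constant, and we find the order of the unavoidable error.
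\end{abstract}

\section{Introduction}

Interconnected regions often clear their electricity markets separately, each under its own operator and rules. A coupling is a second stage that takes the offers submitted to these markets and revises the dispatch so as to use the interties. Generators anticipate the second stage, so it will in general change what they offer in the first. Garcia, Khatami, Eksin and Sezer \cite{GKES} formulated a natural design goal. A coupling should reach the optimal flows for the reported supply functions, leave every internal equilibrium in place, and run no deficit. Their mechanism pays each area its marginal contribution. They argue that a deviation which does not benefit an area as a whole cannot benefit one of its generators. This step fails, because a generator can gain at the expense of the consumers in its own area (Section \ref{sec.toy}). Whether the goal can be met at all was therefore left open.

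In this paper we construct a settlement that meets it exactly for uniform-price markets (Section \ref{sec.model}). Coupling makes the residual demand of a generator more elastic, which changes its optimal markup. We charge a fee that cancels this effect at every price. We show that each generator then has the same best responses before and after coupling, so no equilibrium is lost and none is created (Theorem \ref{thm.main}). The fee is nonnegative, so the mechanism has no deficit and needs no participation fee (Theorem \ref{thm.budget}). These results hold for any number of areas, any network between them, any convex costs and every realization of demand. Under a regularity condition, every other settlement that preserves best responses differs from this one by a lump sum (Proposition \ref{prop.unique}).

In the second part of the paper we determine how far this possibility extends (Section \ref{sec.limits}). For internal markets with arbitrary networks and pricing rules, we give a necessary and sufficient condition for best responses to be preservable (Theorem \ref{thm.char}). The condition is mild for a firm that sells one product. It is rigid for a firm with general convex costs over several buses or hours. We then consider a firm with separate plants in several uniform-price markets. Its offers can be preserved exactly only if its price impacts are constant, and they can always be preserved up to an error quadratic in the variation of those impacts (Theorem \ref{thm.cross}).

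Two qualifications in Theorem \ref{thm.main} cannot be removed. It concerns equilibria that are robust to demand uncertainty, and it measures efficiency by reported costs (Propositions \ref{prop.known} and \ref{prop.true}). Throughout, market operators are non-strategic intermediaries, and the algorithm used to compute the coupled dispatch plays no role.

\section{Literature Review}

Designs for interchange scheduling include coordinated transaction scheduling and its generalization \cite{GJT}, the mechanism of \cite{GKES}, and its extension to flexibility trading \cite{KEKG}. To our knowledge, only \cite{GKES} sets out to preserve the generators' equilibrium offers. Vickrey--Clarke--Groves (VCG) and core-selecting designs \cite{XL,KK} replace the existing market and change how participants bid. In contrast, we take the existing market and its equilibria as given.

Our model of an internal market is the supply function equilibrium of Klemperer and Meyer \cite{KM}, applied to electricity in \cite{GN} and to constrained networks in \cite{AP,Wilson,HP}. The first order condition used below is theirs, and its use to recover costs from offers is standard in empirical work \cite{HortP}. It is known that connecting markets changes market power \cite{BBS,MR}, and that a later stage can distort earlier bids \cite{HL,KKTZ}. We ask which payments cancel such effects.

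The paper also draws on mechanism design. Paying each unit according to its threshold price goes back to \cite{Myerson,Ausubel}, and inferring values from non-truthful bids is the basis of dashboard mechanisms \cite{HJNZ}. Our uniqueness proof is the envelope argument of \cite{Holmstrom}. The negative results use cyclic monotonicity \cite{Rochet} and the resulting integrability condition \cite{JMS}. The affine condition in Theorem \ref{thm.char} is analogous to Roberts' theorem \cite{Roberts}, and the device of merging two cost functions is adapted from proofs of that theorem \cite{LMN}. Roberts' theorem itself assumes unrestricted valuations and does not apply to convex costs.

\section{Market Clearing and Settlement}\label{sec.model}

\subsection{Internal Market Clearing}

Each area $a\in\mathcal A$ is a single node with demand $D_a\in\R$. Internal networks are taken up in Section \ref{sec.general}. The net supply of non-strategic participants, including price-responsive load, is an increasing bijection $F_a:\R\to\R$. Both $F_a$ and its inverse are Lipschitz.

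Each strategic generator $g\in\mathcal G_a$ has a capacity $K_g\in(0,\infty]$ and a continuous convex cost $c_g$ on $[0,K_g]$, with $c_g(0)=0$. The operators do not know $c_g$. We write $\partial c_g$ for the subdifferential of $c_g$ extended by $+\infty$ outside $[0,K_g]$. Until Section \ref{sec.limits}, each generator has a separate owner.

An \emph{offer} is a nondecreasing Lipschitz supply function $S_g:\R\to[0,K_g]$. It reports the convex cost whose marginal cost curve is the inverse of $S_g$. The supply of the rivals of $g$ is
\[
Q_g=F_a+\sum_{h\in\mathcal G_a\setminus\{g\}}S_h .
\]
The internal market clears at the price $p$ that solves $S_g(p)+Q_g(p)=D_a$, and pays $pS_g(p)$ to $g$. For almost every price $z$, define the \emph{price impact} and the marginal revenue of $g$ by
\begin{equation}\label{eq.gamma}
\iota_g(z)=\frac1{Q_g'(z)},\qquad \gamma_g(q,z)=z-q\,\iota_g(z).
\end{equation}
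The price impact is bounded and bounded away from zero.

Offers are made before demand is known, and we use the ex post notion of \cite{KM}.

\begin{definition}[Equilibrium]\label{def.eq}
An offer is a best response if, given the other offers, it maximizes the generator's profit for every realization of demand. A profile of best responses is an equilibrium.
\end{definition}

\subsection{Coupled Market Clearing}

Let $y_a$ be the net export of area $a$. The feasible exports form a compact convex set $Y\subset\{y:\sum_a y_a=0\}$ that contains $0$. This covers the DC power flow constraints of any meshed network. With $W_a=F_a+\sum_{g\in\mathcal G_a}S_g$, the reported cost of exporting $y_a$ is
\[
C_a(y_a)=\int_0^{y_a}W_a^{-1}(D_a+u)\,du .
\]
This function is differentiable and strongly convex. The coupled dispatch is
\begin{equation}\label{eq.opf}
y^*=\arg\min_{y\in Y}\sum_{a}C_a(y_a),\qquad p_a=C_a'(y_a^*),\qquad x_g=S_g(p_a).
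\end{equation}
It is characterized by
\begin{equation}\label{eq.vi}
\sum_a p_a(y_a-y_a^*)\ge0\qquad\text{for all }y\in Y .
\end{equation}

The \emph{export demand} $e_a(z)$ is the $a$-th component of the minimizer over $Y$ of $zy_a+\sum_{a'\ne a}C_{a'}(y_{a'})$. It depends neither on $D_a$ nor on the offers in area $a$. This objective is strongly convex on the hyperplane $\sum_a y_a=0$. Hence, for some $\mu>0$, its minimizers $y,y'$ at prices $z,z'$ satisfy $\mu|y-y'|^2\le(z-z')(y_a'-y_a)$. It follows that $e_a$ is nonincreasing and Lipschitz.

By \eqref{eq.vi}, $y_a^*=e_a(p_a)$. Thus $p_a$ is the unique solution of $S_g(p)=R_g(p)$, where
\begin{equation}\label{eq.res}
R_g(z)=D_a+e_a(z)-Q_g(z)
\end{equation}
is the residual demand of $g$. It is a decreasing bijection of $\R$, and both $R_g$ and $P_g:=R_g^{-1}$ are Lipschitz. The internal market is the special case $e_a\equiv0$.

\subsection{The Settlement Rule}

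A \emph{settlement} specifies the total payment to each generator, over both stages, as a function of the offers and the demands.

\begin{definition}[Neutrality]
A settlement is neutral if every best response in an internal market remains a best response under the dispatch \eqref{eq.opf}, whatever is offered in the other areas.
\end{definition}

The proposed mechanism has three steps.
\begin{enumerate}
\item (Dispatch) The flows, prices and outputs are computed from \eqref{eq.opf}.
\item (Information exchange) Each area $a$ receives the curve $e_a$. It needs no other information about its neighbors.
\item (Payments) Non-strategic participants settle at $p_a$. Generator $g\in\mathcal G_a$ is paid
\begin{equation}\label{eq.pay}
t_g=p_ax_g-\phi_g,\qquad \phi_g=\int_{p_a}^{\infty}\max\{R_g(z),0\}\,\frac{|e_a'(z)|}{Q_g'(z)}\,dz .
\end{equation}
\end{enumerate}
The ratio $|e_a'|/Q_g'$ compares the price response abroad with that of the domestic rivals. When $e_a\equiv0$, the fee $\phi_g$ vanishes and \eqref{eq.pay} is the internal payment.

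The following lemma rewrites the payment unit by unit.

\begin{lemma}\label{lem.pay}
We have $t_g=\int_0^{x_g}\gamma_g(q,P_g(q))\,dq$.
\end{lemma}

\begin{proof}
Substitute $q=R_g(z)$, and note that $-R_g'=Q_g'+|e_a'|$. Then
\[
\int_0^{x_g}P_g(q)\,dq=p_ax_g+\int_{p_a}^{P_g(0)}R_g(z)\,dz,
\qquad
\int_0^{x_g}q\,\iota_g(P_g(q))\,dq=\int_{p_a}^{P_g(0)}R_g(z)\,dz+\phi_g .
\]
Subtracting gives the claim.
\end{proof}

Unit $q$ is dispatched when it is offered below $P_g(q)$. The lemma says that it is paid the marginal revenue it would earn at that price in the \emph{internal} market.

\section{An Equilibrium Preserving Design for Market Coupling}\label{sec.design}

\subsection{Preservation of Equilibria}

\begin{lemma}\label{lem.br}
Fix $Q_g$ and any nonincreasing Lipschitz function $e_a$. Under the payment \eqref{eq.pay}, an offer $S$ maximizes the profit of $g$ for every $D_a\in\R$ if and only if
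\begin{equation}\label{eq.km}
\gamma_g(S(z),z)\in\partial c_g(S(z))\qquad\text{for almost every }z .
\end{equation}
\end{lemma}

\begin{proof}
We drop the subscripts $g$ and $a$ from functions. By Lemma \ref{lem.pay}, profit depends on the offer only through the output $x$, and equals
\[
\Pi(x)=\int_0^x\big[\gamma(q,P(q))-c'(q)\big]\,dq .
\]
Every $x\in[0,K_g]$ can be obtained by a constant offer.

Assume \eqref{eq.km}, fix $D_a$, and let $x=S(p)$ be the resulting output. The Lipschitz map $R$ sends null sets to null sets. So for almost every $q\in(0,K_g)$, the derivative $c'(q)$ exists and \eqref{eq.km} holds at $z=P(q)$. If $q<x$, then $z>p$ and $S(z)\ge x>q$. Since $\gamma(\cdot,z)$ is decreasing and $\partial c$ is monotone,
\[
\gamma(q,z)\ge\gamma(S(z),z)\ge c'(q).
\]
If $q>x$, then $S(z)\le x<q$ and both inequalities are reversed. Hence $x$ maximizes $\Pi$.

Conversely, assume that $S$ is optimal for every $D_a$. Let $z$ be a Lebesgue point of both $Q'$ and $e'$, as almost every price is. Choose $D_a$ so that $R(z)=S(z)=:x$. As a function of the price $p$, the payment is
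\[
T(p)=\int_p^{P(0)}\gamma(R(u),u)\,\big(Q'(u)-e'(u)\big)\,du .
\]
Because $Q'$ is bounded away from zero, $z$ is a Lebesgue point of this integrand. Hence $T'(z)=\gamma(x,z)R'(z)$, where $R'(z)<0$. As a function of output, the payment $T\circ P$ is therefore differentiable at $x$ with derivative $\gamma(x,z)$. Since $x$ maximizes $T\circ P-c$ and $c$ is convex, $\gamma(x,z)\in\partial c(x)$.
\end{proof}

\begin{theorem}\label{thm.main}
Under the settlement \eqref{eq.pay}, every generator has the same best responses in the coupled market as in its internal market. Consequently, for any convex costs, a profile of offers is an equilibrium of the coupled market if and only if its restriction to each area is an equilibrium of that area's market.
\end{theorem}

\begin{proof}
By Lemma \ref{lem.br} with $e_a\equiv0$, the internal best responses are the solutions of \eqref{eq.km}. Now fix any offers and demands in the other areas. They determine a nonincreasing Lipschitz $e_a$. By Lemma \ref{lem.br} again, the offers that are optimal for every $D_a$ are the solutions of \eqref{eq.km}, a condition that does not involve $e_a$.
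\end{proof}

The proof assumes no concavity of the internal profit. The monotonicity of $\gamma_g$ in the quantity turns the first order condition into a sign condition on every unit, and that sign condition survives any change of residual demand.

\subsection{Net Benefit and Budget Balance}

\begin{theorem}\label{thm.budget}
For all offers and demands, the settlement \eqref{eq.pay} has the following properties.
\begin{enumerate}
\item[(a)] Its surplus is the congestion rent $-\sum_ap_ay_a^*\ge0$ plus the fees $\sum_g\phi_g\ge0$.
\item[(b)] If fees are returned to the consumers of the area where they are collected, no area has a higher reported net cost than without coupling.
\item[(c)] A generator that makes a best response earns a nonnegative profit.
\end{enumerate}
\end{theorem}

\begin{proof}
The net receipts in area $a$ are $p_a(D_a-W_a(p_a))+\sum_{g\in\mathcal G_a}\phi_g$, and $D_a-W_a(p_a)=-y_a^*$. The rent is nonnegative by \eqref{eq.vi} with $y=0$. The fees are nonnegative by \eqref{eq.pay}. This proves (a). The change in the reported net cost of area $a$ is $C_a(y_a^*)-p_ay_a^*$, which is at most $C_a(0)=0$ by convexity. This proves (b). Part (c) holds because the offer $S\equiv0$ earns zero.
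\end{proof}

\subsection{Uniqueness}

Call $Q_g$ \emph{regular} if $K_g<\infty$, the price impact $\iota_g$ is everywhere defined and Lipschitz, and $K_g\iota_g'\le1$ almost everywhere. In that case every cost has a unique best response (Lemma \ref{lem.reg} in the Appendix).

\begin{proposition}\label{prop.unique}
Fix the demands and the offers of all generators other than $g$, and suppose that $Q_g$ is regular. Any neutral settlement then differs from \eqref{eq.pay} by the same constant at all offers that are best responses for some cost of $g$.
\end{proposition}

\begin{proof}
Given costs $c^0$ and $c^1$, let $c^s=(1-s)c^0+sc^1$. Let $x^s$ be the coupled output under the best response for $c^s$, and let $V(s)$ be the resulting profit under a neutral settlement. Then $V$ is a maximum of affine functions of $s$, and $(c^0-c^1)(x^s)$ is a subgradient of $V$ at $s$. Hence
\[
V(1)-V(0)=\int_0^1(c^0-c^1)(x^s)\,ds .
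\]
The right side does not depend on the settlement, and neither do the production costs. So the difference between the payments at $s=1$ and $s=0$ is the same for all neutral settlements.
\end{proof}

\begin{remark}
{\bf (Neutrality vs Competition)} Neutrality keeps existing markups in place. The fee is what removes the additional competitive pressure that an intertie would otherwise exert on offers. By Proposition \ref{prop.unique}, a designer who wants offers to stay unchanged has no alternative to it.
\end{remark}

\subsection{A Toy Example}\label{sec.toy}

Two areas are joined by a line of capacity $10$. Let $F_1(p)=F_2(p)=p$ and $(D_1,D_2)=(3,7)$. The only strategic generator is in area 1 and has cost $q^2/2$. By \eqref{eq.km} it offers $S(p)=\max\{p,0\}/2$, which reports the cost $q^2$. The internal market clears at price $2$ and output $1$. After coupling, $R(z)=10-2z$ in the relevant range, so the price is $4$ and the output is $2$. Table \ref{tab} compares three settlements.

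\begin{table}[h]
\centering
\caption{Profit of the generator after coupling}\label{tab}
\begin{tabular}{lcc}
\toprule
Settlement & Internal equilibrium offer & After a deviation\\
\midrule
Compensation at reported cost & $3$ & $4-\eta$\\
Coupled price & $6$ & $6.25$\\
Rule \eqref{eq.pay} & $5$ & at most $5$\\
\bottomrule
\end{tabular}
\end{table}

The first row is the rule in Corollary 1 of \cite{GKES}, with compensation based on reported cost, the only cost an operator observes. The generator keeps its internal revenue $2$ and receives $2^2-1^2=3$ for the extra output. Suppose it instead offers nothing more between the prices $2$ and $4-2\eta$, and then raises its supply linearly to $2$ at price $4$. Neither dispatch changes, but its compensation rises to $4-\eta$. The gain comes entirely from the consumers of area 1, so an incentive guarantee for the area as a whole does not detect it.

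In the second row, profit at output $x$ is $5x-x^2$, and the generator prefers $x=2.5$. In the third row the fee is $\int_4^5(10-2z)\,dz=1$. Profit at output $x$ is then $5x-\frac54x^2$, which is maximized at $x=2$.

\section{Which Markets Can Be Coupled}\label{sec.limits}

Theorems \ref{thm.char} and \ref{thm.cross} concern the best responses of one firm. When that firm is the only strategic participant in its markets, its best responses are the equilibria. So the negative statements also apply to the preservation of equilibria.

\subsection{General Internal Markets}\label{sec.general}

Consider a firm that supplies a vector $x\in K\subset\R^d$, whose coordinates may be buses, hours or services. The set $K$ is compact and convex with nonempty interior, and is an interval $[0,\bar q]$ when $d=1$. A cost is a convex $C^1$ function $c$ on $K$ with $|\nabla c|<L$, for a fixed $L$. An offer is now a reported cost $b$, which may be any strictly convex $C^1$ function on $K$.

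The internal market may have any network, any pricing rule and any distribution of demand. Best responses may be in expectation. Fix the rivals' offers, and let $\mathcal B$ be the set of pairs $(c,b)$ such that $b$ is a best response for $c$.

\medskip
\noindent\textbf{Assumption (Existence of best responses)}: Every cost occurs in some pair of $\mathcal B$.
\medskip

A coupling presents the firm with a convex function $r:\R^d\to\R$, the least reported cost of the rest of the system given the firm's output. The dispatch is $x(b)=\arg\min_K(b+r)$. The linear case $r(x)=-p\cdot x$ is a neighbor that trades at fixed prices over uncongested lines. We say that $r$ \emph{can be settled neutrally} if there is a payment $t(\cdot)$ such that, for every $(c,b)\in\mathcal B$, the offer $b$ maximizes $t(\cdot)-c(x(\cdot))$.

\begin{theorem}\label{thm.char}
The following are equivalent.
\begin{enumerate}
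\item[(i)] Every convex $r$ can be settled neutrally.
\item[(ii)] Every linear $r$ can be settled neutrally.
\item[(iii)] If $d=1$: for all $(c,b),(\tilde c,\tilde b)\in\mathcal B$ and all interior $q$,
\[
b'(q)<\tilde b'(q)\ \Longrightarrow\ c'(q)\le\tilde c'(q).
\]
If $d\ge2$: there are a number $\alpha\ge0$ and a function $k$ such that $b-\alpha c-k$ is constant on $K$ for every $(c,b)\in\mathcal B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). We show that (ii) implies (iii) in two steps, and then that (iii) implies (i).

\emph{Step 1.} Assume (ii). We claim that for $(c,b),(\tilde c,\tilde b)\in\mathcal B$, every interior point $x$ and every direction $v$,
\begin{equation}\label{eq.dir}
\nabla(c-\tilde c)(x)\cdot v>0\ \Longrightarrow\ \nabla(b-\tilde b)(x)\cdot v\ge0 .
\end{equation}
Let $x'=x+sv$ with $s>0$ small, so that $x'$ is interior and $(c-\tilde c)(x')>(c-\tilde c)(x)$. Choose a constant $\kappa$ and a small $\eta>0$ such that
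\[
u=c+\kappa+\eta|\cdot-x'|^2,\qquad \tilde u=\tilde c+\eta|\cdot-x|^2
\]
are costs with $u(x')>\tilde u(x')$ and $u(x)<\tilde u(x)$. Let $h$ be a convex $C^1$ function that equals $|\cdot|$ outside a small interval around $0$. Then $h\ge|\cdot|$ and $|h'|\le1$. Put
\[
\hat c=\tfrac12\big(u+\tilde u+h(u-\tilde u)\big).
\]
This function is convex, and its gradient is a convex combination of $\nabla u$ and $\nabla\tilde u$, so it is a cost. It dominates $u$ and $\tilde u$. If the interval is small enough, it equals $u$ at $x'$ and $\tilde u$ at $x$. Thus $\hat c-c$ is minimized only at $x'$, and $\hat c-\tilde c$ only at $x$.

Let $(\hat c,\hat b)\in\mathcal B$. At the fixed price $p=\nabla b(x')$ we have $x(b)=x'$. Adding the optimality inequalities for $(c,b)$ and $(\hat c,\hat b)$ gives $(\hat c-c)(x(\hat b))\le(\hat c-c)(x')$. Hence $x(\hat b)=x'$, that is, $\nabla\hat b(x')=\nabla b(x')$. In the same way, $\nabla\hat b(x)=\nabla\tilde b(x)$. Convexity of $\hat b$ now gives $(\nabla b(x')-\nabla\tilde b(x))\cdot v\ge0$. Letting $s\to0$ proves \eqref{eq.dir}.

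\emph{Step 2.} For $d=1$, \eqref{eq.dir} is (iii). Let $d\ge2$. By \eqref{eq.dir}, the vector $\nabla(b-\tilde b)(x)$ is a nonnegative multiple of $\nabla(c-\tilde c)(x)$ whenever the latter is nonzero.

Let $s_0=0$, and for $1\le i\le d$ let $s_i$ be $L/2$ times the $i$-th unit vector. Let $b_i$ be a best response for the linear cost $s_i\cdot x$. Then $\nabla(b_i-b_0)(x)=\alpha_i(x)s_i$ with $\alpha_i\ge0$. Since $\nabla(b_i-b_j)$ is parallel to $s_i-s_j$, all the $\alpha_i$ equal one function $\alpha$. On the interior of $K$, the function $b_i-b_0$ depends only on $x_i$, and hence so does $\alpha$. This holds for both $i=1$ and $i=2$, so $\alpha$ is constant.

Now take any $(c,b)\in\mathcal B$ and an interior $x$, and put $w=\nabla(b-b_0-\alpha c)(x)$. For each $i=0,\dots,d$,
\[
w=\nabla(b-b_i)(x)-\alpha\big(\nabla c(x)-s_i\big).
\]
So $w$ is parallel to every nonzero vector $\nabla c(x)-s_i$. These vectors span $\R^d$, which forces $w=0$. This proves (iii) with $k=b_0$.

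\emph{Step 3.} Assume (iii) and let $d=1$. Define
\[
\gamma(q,p)=\sup\Big(\{-L\}\cup\{c'(q):(c,b)\in\mathcal B,\ b'(q)<p\}\Big).
\]
This function is bounded and lower semicontinuous. Let $-P$ be the right derivative of $r$, and set
\begin{equation}\label{eq.genpay}
t(b)=\int_0^{x(b)}\gamma(q,P(q))\,dq .
\end{equation}
Take $(c,b)\in\mathcal B$ and an interior $q$. If $q<x(b)$, then $b'(q)<P(q)$, so $\gamma(q,P(q))\ge c'(q)$. If $q>x(b)$, then $b'(q)>P(q)$, so $\gamma(q,P(q))\le c'(q)$ by (iii). Hence $x(b)$ maximizes profit.

Let $d\ge2$. If $\alpha>0$, pay $-(k+r)(x)/\alpha$ for output $x$. For $(c,b)\in\mathcal B$, profit is then $-(b+r)(x)/\alpha$ plus a constant, and $x(b)$ maximizes it. If $\alpha=0$, pay $0$ for offers that equal $k$ up to a constant, and $-L\operatorname{diam}K$ for all others.
\end{proof}

With a fixed-price neighbor, the firm's dispatch does not depend on demand. So when (iii) fails, randomizing the payment or tailoring it to the distribution of demand does not help. For $d\ge2$, the theorem leaves only markets in which the firm either ignores its cost or reports it up to a fixed scale and a fixed markup schedule.

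\begin{remark}
{\bf (Nodal Pricing with Internal Congestion)} Let $d=1$. Let $P_\omega(q)$ be the internal price at the firm's bus in state $\omega$ when the firm injects $q$. Suppose that $P_\omega$ is absolutely continuous, that $P_\omega$ and $P'_\omega$ are integrable in $(\omega,q)$, and that $P_\omega(q)$ has a positive density for each $q$. As in \cite{AP}, expected profit is, up to a constant,
\[
\int_0^{\bar q}\mathbb E\Big[\big(\gamma(q,P_\omega(q))-c'(q)\big)\mathbf 1\{P_\omega(q)>b'(q)\}\Big]dq,
\]
where $\gamma(q,p)=\mathbb E[P_\omega(q)+qP_\omega'(q)\mid P_\omega(q)=p]$. Suppose also that $\gamma$ is continuous, strictly decreasing in $q$, and an increasing bijection of $\R$ in $p$. The best response then optimizes each unit separately and solves $\gamma(q,b'(q))=c'(q)$. So (iii) holds, and \eqref{eq.genpay} with this $\gamma$ is neutral. We do not claim budget balance in this case.
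\end{remark}

\subsection{Cross-Border Ownership}

We return to the model of Section \ref{sec.model}. Let one firm own a generator in each area $j\in J$, where $|J|\ge2$, and let its cost be $\sum_jc_j(x_j)$. Before coupling the areas clear separately, so its best responses are given by \eqref{eq.km} plant by plant. Let $Q_j$ be the supply of its rivals in area $j$. Let $\iota_j^-$ and $\iota_j^+$ be the essential infimum and supremum of the price impact $\iota_j$.

\begin{theorem}\label{thm.cross}
Fix the offers of the other generators.
\begin{enumerate}
\item[(a)] There is a settlement that pays the firm at most $\sum_jp_jx_j$ and under which the gain from abandoning an internal best response is at most
\[
\sum_{j\in J}\frac{(\iota_j^+-\iota_j^-)^2}{2\iota_j^+}\,x_j^2 .
\]
In particular, it is neutral if all the price impacts are constant.
\item[(b)] Suppose that every $Q_j$ is regular and that $0$ is interior to $Y$ within the hyperplane $\sum_ay_a=0$. If some $\iota_j$ is not constant, there are $\varepsilon>0$, a demand vector and finitely many linear costs with the following property. Under every settlement, the firm gains at least $\varepsilon$, for one of these costs, by abandoning its internal best response.
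\item[(c)] The quadratic order in (a) is sharp. For each $\delta\in(0,\frac12]$ there is a two-area system in which the bound in (a) is at most $2\delta^2$, and in which (b) holds with $\varepsilon$ at least an absolute constant times $\delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Under the hypotheses of (b), the firm therefore admits a neutral settlement if and only if its rivals' supply is affine in every area where it is active. The reason is that coupling lets an offer in one area move the firm's output in another. A payment must then integrate the marginal revenues of the two markets jointly, and these do not form a gradient field.

\subsection{Known Demand and True Costs}

The model in \cite{GKES} has known demand. An offer then matters in the internal market only at the clearing point, and no settlement preserves all Nash equilibria, even approximately.

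\begin{proposition}\label{prop.known}
Fix the demands, and let $g$ be the only strategic generator in area $a$. Suppose that for some cost $\tilde c$ its optimal internal output is $q_0<K_g$, at price $p_0$, and that $e_a(p_0)>0$. Then there are $\varepsilon>0$ and two internal Nash equilibria, for two different costs, such that under every settlement $g$ gains at least $\varepsilon$ by deviating from one of them.
\end{proposition}

\begin{proof}
The output $q_0$ is also optimal for $c(q)=\tilde c(q)+\max\{q-q_0,0\}^2$. The offer $\tilde S\equiv q_0$ is an equilibrium for $\tilde c$. Any offer $S$ with $S(p_0)=q_0$ that is strictly increasing just above $p_0$ is an equilibrium for $c$. After coupling, $\tilde S$ yields $q_0$. Since $R_g(p_0)>q_0$, the offer $S$ yields some $x>q_0$. Add the gain of $c$ from switching to $\tilde S$ to the gain of $\tilde c$ from switching to $S$. The payments cancel, and the sum is $(x-q_0)^2$.
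\end{proof}

By \eqref{eq.km}, equilibrium offers in the sense of Definition \ref{def.eq} carry information about true costs. One might hope to dispatch on those costs instead of the reported ones. This is impossible even in a single area.

\begin{proposition}\label{prop.true}
No rule based on offers and demands preserves every equilibrium and also minimizes true cost at every equilibrium.
\end{proposition}

\begin{proof}
Take one area with $F(p)=p$, truthful non-strategic supply, and two generators of infinite capacity. Generator 2 offers $\max\{p,0\}$. Consider two offers for generator 1.

If it offers $\max\{p,0\}$, then \eqref{eq.km} holds for $c_1'(q)=c_2'(q)=q/2$. At $D=35$, the least-cost outputs are $x_1=x_2=14$, at marginal cost $7$.

If it offers $\max\{7+p/2,0\}$, then \eqref{eq.km} holds for the convex costs given by
\[
\tilde c_1'(q)=\begin{cases}q-14,&q<7,\\ \frac32q-14,&q>7,\end{cases}
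\qquad \tilde c_2'(q)=q/3 .
\]
At $D=35$, the least-cost outputs are $x_1=13$ and $x_2=16.5$, at marginal cost $5.5$.

These two equilibria differ only in the offer of generator 1. Its gains from switching from each to the other add up to
\[
\int_{13}^{14}(c_1'-\tilde c_1')\,dq=\int_{13}^{14}(14-q)\,dq=\tfrac12 ,
\]
whatever the payments. So one of them is not preserved.
\end{proof}

\section{Conclusions}

Uniform-price markets with separately owned generators can be coupled over any network so that their equilibria are unchanged, the dispatch is optimal for the reported costs, and there is no deficit. The payments must be designed for each generator, and under regularity they are unique up to lump sums. For general internal markets, preservation is possible exactly when best responses are monotone unit by unit, in the case of one product, or affine in cost, in the case of several. Cross-border ownership rules out exact preservation unless price impacts are constant, but the error can be kept quadratic in their variation. Budget balance for neutral couplings of internally congested nodal markets remains open.

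\section{Appendix}

\subsection{Preliminary results}

\begin{lemma}\label{lem.reg}
If $Q_g$ is regular, every cost $c$ has the unique best response
\[
S(z)=\arg\max_{q\in[0,K_g]}\Big\{zq-\tfrac12\iota_g(z)q^2-c(q)\Big\}.
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq.km} is the optimality condition of this problem. It therefore determines a continuous offer uniquely, and it remains to check that $S$ is an offer. The objective is strongly concave in $q$, uniformly in $z$. Its derivative in $q$ depends on $z$ only through $z-q\iota_g(z)$. For $q\in[0,K_g]$, this term is nondecreasing and uniformly Lipschitz in $z$. Hence $S$ is nondecreasing and Lipschitz.
\end{proof}

\subsection{Proof of Theorem \ref{thm.cross}}

For each area $a$, let $Q_a$ be the supply of everyone except the firm. Set $x_a=0$ for $a\notin J$.

\medskip
\noindent\emph{Part (a).} The least reported cost of the rest of the system is the convex function
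\[
r(x)=\min_{y\in Y}\sum_a\int_0^{D_a+y_a-x_a}Q_a^{-1}(u)\,du .
\]
Pay the firm
\[
t=r(0)-r(x)-\tfrac12\sum_j\iota_j^+x_j^2 .
\]
Let $x$ and $p$ be the coupled outputs and prices. With exports held fixed, the rivals in area $j$ can take over $x_j$ at a reported cost of at most $p_jx_j+\frac12\iota_j^+x_j^2$. This bounds $r(0)-r(x)$ and gives $t\le\sum_jp_jx_j$.

Now let the firm make an internal best response. Take limits in \eqref{eq.km} along prices tending to $p_j$. Since $\partial c_j$ has a closed graph, there is $\lambda_j\in[\iota_j^-,\iota_j^+]$ with $p_j-\lambda_jx_j\in\partial c_j(x_j)$. By convexity and \eqref{eq.vi}, we also have $r(x+\Delta)\ge r(x)-\sum_jp_j\Delta_j$. So the gain from moving to any output $x+\Delta$ is at most
\[
\sum_j\Big[(\lambda_j-\iota_j^+)x_j\Delta_j-\tfrac12\iota_j^+\Delta_j^2\Big]\le\sum_j\frac{(\iota_j^+-\lambda_j)^2}{2\iota_j^+}x_j^2 .
\]

\medskip
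\noindent\emph{Part (b).} Label two of the firm's areas $1$ and $2$ so that $\iota_1$ is not constant. Choose a price $z^\circ$ such that $\iota_1$ is not constant on any neighborhood of $z^\circ$. Give the firm's other plants linear costs so high that they are idle at prices near $z^\circ$. Choose $x_j^\circ\in(0,K_j)$ for $j=1,2$, put $x_a^\circ=0$ elsewhere, and set $D_a=Q_a(z^\circ)+x_a^\circ$.

For $x=(x_1,x_2)$ near $x^\circ$, let $X=x_1+x_2$, and let $Z(X)$ solve
\[
\sum_aQ_a(Z)=\sum_aD_a-X .
\]
The function $Z$ is strictly decreasing and Lipschitz. Consider the constant marginal costs
\[
\Gamma_j(x)=Z(X)-\iota_j(Z(X))\,x_j,\qquad j=1,2 .
\]
By Lemma \ref{lem.reg}, the best responses for these costs supply $x_j$ at price $Z(X)$. At this common price, the net exports sum to zero and are close to zero, so they lie in $Y$. Condition \eqref{eq.vi} then holds. Hence these offers are dispatched to $x$.

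We next find a closed path along which $\oint\Gamma\cdot dx\ne0$. Put $\kappa_j(X)=\iota_j(Z(X))$. Since $\oint Z(X)\,dX=0$, integration by parts gives
\[
\oint\Gamma\cdot dx=\tfrac12\oint\big(x_1^2\,d\kappa_1+x_2^2\,d\kappa_2\big).
\]
Take the boundary of a parallelogram $X\in[X_0,X_1]$, $x_1\in[u_0,u_1]$ near $x^\circ$. Only the two sides on which $x_1$ is constant contribute. Up to sign, the integral equals
\begin{equation}\label{eq.loop}
\frac{u_1-u_0}{2}\int_{X_0}^{X_1}\Big[(u_0+u_1)(\kappa_1'+\kappa_2')-2X\kappa_2'\Big]dX .
\end{equation}
Suppose this vanishes for all such parallelograms. Then the integrand vanishes almost everywhere for two different values of $u_0+u_1$. This gives $\kappa_1'+\kappa_2'=0$ and $X\kappa_2'=0$. As $X>0$, the function $\kappa_1$ is constant near $x_1^\circ+x_2^\circ$, contrary to the choice of $z^\circ$.

Orient a parallelogram so that $\oint\Gamma\cdot dx=-I<0$. Let $\ell$ be its perimeter, and let $\Lambda$ be a Lipschitz constant of $\Gamma$ on it. Take $N=\lceil\Lambda\ell^2/I\rceil$ points $x^1,\dots,x^N$ equally spaced along it, with $x^{N+1}=x^1$. Then
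\[
\sum_{n=1}^N\Gamma(x^n)\cdot(x^{n+1}-x^n)\le-I+\frac{\Lambda\ell^2}{2N}\le-\frac I2 .
\]
Under any settlement, let $t^n$ be the payment for the best response of the firm with costs $\Gamma(x^n)$. By switching to the next offer in the cycle, this firm gains
\[
t^{n+1}-t^n-\Gamma(x^n)\cdot(x^{n+1}-x^n).
\]
These gains sum to at least $I/2$. So one of them is at least
\begin{equation}\label{eq.eps}
\varepsilon=\frac{I^2}{2(\Lambda\ell^2+I)}\le\frac I{2N}.
\end{equation}

\medskip
\noindent\emph{Part (c).} Take two areas joined by a line of capacity $1$. Let $K_1=K_2=1$, $D_1=D_2=\frac12$, $Q_1(z)=z$, $Q_2(0)=0$ and
\[
\iota_2(z)=1+\delta\max\{-1,\min\{z,1\}\}.
\]
Both curves are regular, and the bound in (a) is at most $2\delta^2$. Use the parallelogram $X\in[\frac34,1]$, $x_1\in[\frac14,\frac12]$. On it, $0\le Z\le\frac3{20}$, $\frac13\le|Z'|\le\frac35$, and the line is not congested. So the argument of (b) applies with $\kappa_1'=0$ and $\kappa_2'=\delta Z'$. Formula \eqref{eq.loop} gives
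\[
I=\frac18\int_{3/4}^1\Big(2X-\frac34\Big)\,\delta|Z'|\,dX\ge\frac{\delta}{128}.
\]
Both $\Lambda$ and $\ell$ are bounded independently of $\delta$. Hence \eqref{eq.eps} is at least an absolute constant times $\delta^2$. \qed

\begin{thebibliography}{99}
\bibitem{GKES} A. Garcia, R. Khatami, C. Eksin and F. Sezer, ``An iterative mechanism for coupling electricity markets,'' arXiv:2011.09008, 2020.
\bibitem{GJT} Y. Guo, Y. Ji and L. Tong, ``Generalized coordinated transaction scheduling: A market approach to seamless interfaces,'' arXiv:1702.01474, 2017.
\bibitem{KEKG} H. Khazaei, C. Eksin, R. Khatami and A. Garcia, ``A market mechanism for trading flexibility between interconnected electricity markets,'' arXiv:2202.13720, 2022.
\bibitem{XL} Y. Xu and S. H. Low, ``An efficient and incentive compatible mechanism for wholesale electricity markets,'' \emph{IEEE Trans. Smart Grid}, vol. 8, 2017.
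\bibitem{KK} O. Karaca and M. Kamgarpour, ``Core-selecting mechanisms in electricity markets,'' arXiv:1811.09646, 2018.
\bibitem{KM} P. Klemperer and M. Meyer, ``Supply function equilibria in oligopoly under uncertainty,'' \emph{Econometrica}, vol. 57, 1989.
\bibitem{GN} R. Green and D. Newbery, ``Competition in the British electricity spot market,'' \emph{J. Political Economy}, vol. 100, 1992.
\bibitem{AP} E. Anderson and A. Philpott, ``Optimal offer construction in electricity markets,'' \emph{Math. Oper. Res.}, vol. 27, 2002.
\bibitem{Wilson} R. Wilson, ``Supply function equilibrium in a constrained transmission system,'' \emph{Oper. Res.}, vol. 56, 2008.
\bibitem{HP} P. Holmberg and A. Philpott, ``On supply-function equilibria in radial transmission networks,'' \emph{European J. Oper. Res.}, vol. 271, 2018.
\bibitem{HortP} A. Horta\c{c}su and S. Puller, ``Understanding strategic bidding in multi-unit auctions: A case study of the Texas electricity spot market,'' \emph{RAND J. Econ.}, vol. 39, 2008.
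\bibitem{BBS} S. Borenstein, J. Bushnell and S. Stoft, ``The competitive effects of transmission capacity in a deregulated electricity industry,'' \emph{RAND J. Econ.}, vol. 31, 2000.
\bibitem{MR} S. Malamud and M. Rostek, ``Decentralized exchange,'' \emph{Amer. Econ. Rev.}, vol. 107, 2017.
\bibitem{HL} P. Holmberg and E. Lazarczyk, ``Comparison of congestion management techniques: Nodal, zonal and discriminatory pricing,'' \emph{Energy J.}, vol. 36, 2015.
\bibitem{KKTZ} N. Koumpis, K. Kar, L. Tassiulas and M. Zampetakis, ``Restoring incentive compatibility in two-stage energy markets with prosumers,'' arXiv:2606.25910, 2026.
\bibitem{Myerson} R. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol. 6, 1981.
\bibitem{Ausubel} L. Ausubel, ``An efficient ascending-bid auction for multiple objects,'' \emph{Amer. Econ. Rev.}, vol. 94, 2004.
\bibitem{HJNZ} J. Hartline, A. Johnsen, D. Nekipelov and O. Zoeter, ``Dashboard mechanisms for online marketplaces,'' in \emph{Proc. ACM EC}, 2019.
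\bibitem{Holmstrom} B. Holmstr\"om, ``Groves' scheme on restricted domains,'' \emph{Econometrica}, vol. 47, 1979.
\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol. 16, 1987.
\bibitem{JMS} P. Jehiel, B. Moldovanu and E. Stacchetti, ``Multidimensional mechanism design for auctions with externalities,'' \emph{J. Econ. Theory}, vol. 85, 1999.
\bibitem{Roberts} K. Roberts, ``The characterization of implementable choice rules,'' in \emph{Aggregation and Revelation of Preferences}, North-Holland, 1979.
\bibitem{LMN} R. Lavi, A. Mu'alem and N. Nisan, ``Two simplified proofs for Roberts' theorem,'' \emph{Soc. Choice Welf.}, vol. 32, 2009.
\end{thebibliography}

\end{document}
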